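\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\e}{\varepsilon}

\begin{document}
\title{Detecting running-in from lifetimes in generalized extreme shock models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many lifetimes are needed to distinguish a system whose failure threshold first increases, as in the model of Cirillo and H\"usler, from all systems whose threshold can only decrease. The load distribution is smooth and known, the damage level is known, the wear is unknown, and the gains in strength are proportional to a small $\e$. One observes the number of shocks until failure or, for Poisson shocks, the failure time.

Let $p$ be the probability of a strengthening shock, and $w>0$ that of a harmful but nonfatal shock in the fully worn system. Suppose that the successive losses of strength decay subexponentially, and that the successive gains are finite in number or completely monotone. If $p\le w$, no sample of size polynomial in $1/\e$ suffices. For all but countably many $p>w$ we find the exact exponent of the sample size. It is expressed by a harmonic measure, and it is finite unless the strengthening is linear.

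Finally, for $p<w$, finitely many small gains and sufficiently slow and regular wear, we show that the lifetime has exactly the distribution of a system without running-in.
\end{abstract}

\section{Introduction}

An extreme shock model describes a system that receives i.i.d.\ loads $X_1,X_2,\dots$, with distribution function $F$, at times $T_1<T_2<\cdots$. The first load that reaches a critical threshold destroys the system. Its index $\nu$ and its time $T_\nu$ are the two measures of the lifetime.

In Gut and H\"usler (1999) the threshold is a constant $\alpha$. In Gut and H\"usler (2005) it drops after each nonfatal load above a damage level $\beta<\alpha$. We call this a \emph{pure wear system}. Cirillo and H\"usler (2011) added a running-in period: before the first damage, each load in $[\gamma,\beta)$ raises the threshold. They obtained exact and limiting distributions for $\nu$. Other extensions are found in Cha and Finkelstein (2011), and a Bayesian treatment by urns in Cirillo and H\"usler (2010).

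The thresholds themselves are not observed. A long life may be due to running-in, but it may also be due to milder wear. So we ask: \emph{how many systems must be run to failure to show that running-in takes place?}

For gains of order $\e$ one might expect the answer $\e^{-2}$. The actual answer depends on
\begin{equation}\label{pqw}
p=F(\beta)-F(\gamma),\qquad q=1-F(\beta),\qquad w=F(\alpha_*)-F(\beta),
\end{equation}
where $\alpha_*>\beta$ is the limit of the threshold under wear alone. Consider, for example, smooth $F$, Poisson shocks, finitely many gains, and losses that decay subexponentially. If $p\le w$, the required number of failure times grows faster than every power of $1/\e$. For all but countably many $p>w$ it is $\e^{-2/\omega+o(1)}$, where
\begin{equation}\label{intro}
\omega=\log_R\frac{Rp+w}{Rw+p}\in(0,1),\qquad R+\frac1R=1+\frac qw,\quad R>1 .
\end{equation}
The shape of the running-in also matters. A total gain $\e k^{0.99}$ after $k$ strengthening shocks leads to the same exponent. The linear gain $\e k$ cannot be detected with polynomially many lifetimes, whatever the value of $p$.

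We know of no earlier detection rates for this model. The closest results concern population recovery. There Moitra and Saks (2013) used complex analysis to bound a sample size, and Polyanskiy, Suresh and Wu (2017) obtained the sharp exponent from Hadamard's three-lines theorem and Le Cam's two-point method; see also Polyanskiy and Wu (2019). We take from them the idea of treating a sample size as a problem of analytic continuation. The role of harmonic measure in such problems is classical, see Trefethen (2020). The statistical papers just mentioned estimate a linear functional over a convex class. Here we test against a nonconvex class defined by a monotonicity constraint, and terms of higher order in $\e$ can decide the rate.

Section 2 states the testing problem. Section 3 gives the exponent, first for general strengthening sequences and then in explicit form. Section 4 gives conditions under which no sample at all reveals the running-in. Section 5 contains some final comments.

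\section{Extreme shock models with a small running-in}

Fix levels $\gamma<\beta<\alpha$ and sequences $0=b_0\le b_1\le\cdots$ and $0=c_0\le c_1\le\cdots$. The system has a state $(k,l)$, initially $(0,0)$, in which its threshold is
$$\alpha+\e b_k-c_l .$$
A load at or above the threshold is fatal. A nonfatal load $X_i\ge\beta$ increases $l$ by one. A load in $[\gamma,\beta)$ increases $k$ by one, provided that $l=0$. Other loads have no effect. This is the model of Cirillo and H\"usler (2011), with the gains multiplied by $\e>0$.

Throughout, $F$ is continuous, and infinitely differentiable with $F'>0$ on $(\beta,\infty)$. The sequence $b_k$ is not identically zero and grows at most polynomially. We assume $\alpha_*=\alpha-\lim_l c_l>\beta$ and $p>0$, so that $0<w<q<1$ in (\ref{pqw}). We call the wear \emph{slow} if
\begin{equation}\label{slow}
d_l:=c_{l+1}-c_l>0\ \text{ for all } l,\qquad d_l^{1/l}\to1 .
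\end{equation}
This holds, for instance, if the losses $d_l$ are positive and decay like a power of $l$.

The data are $n$ independent lifetimes. In \emph{case $\nu$} we observe copies of $\nu$. In \emph{case $T$} we observe copies of $T_\nu$, and the $T_i$ form a Poisson process of rate one, independent of the loads.

The null hypothesis consists of all pure wear systems with the given $F$ and $\beta$. Such a system has arbitrary thresholds $\tilde\alpha_0\ge\tilde\alpha_1\ge\cdots\ge\beta$, where $\tilde\alpha_l$ applies after $l$ damages. Equivalently, it is given by an arbitrary nonincreasing sequence $\tilde w_l=F(\tilde\alpha_l)-F(\beta)$ in $[0,q)$.

Let $n(\e)\le\infty$ be the smallest $n$ for which some test rejects with probability at most $1/4$ under every pure wear system, and with probability at least $3/4$ under the system with running-in. We study
$$E(\e)=\frac{\log n(\e)}{\log(1/\e)}\qquad\text{as }\e\to0 .$$
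The letter $C$ denotes positive constants that depend neither on $\e$ nor on the running indices.

\section{The number of lifetimes needed}

We first derive a transform of the lifetime that serves in both cases. We then expand it in $\e$ and read off the sample size from the singularities of the terms.

\subsection{The exact transform}

Put $B=1-q$. Let $\lambda$ be Lebesgue measure on $[0,\infty)$ in case $T$, and counting measure on $\{0,1,\dots\}$ in case $\nu$. Define
\begin{align*}
\text{case }T:&\quad e_s(t)=e^{-(s-q)t}, & S^{v}(t)&=e^{-(q-v)t},\\
\text{case }\nu:&\quad e_s(t)=(s+B)^{-t-1}, & S^{v}(t)&=(B+v)^t .
\end{align*}
Let $S(t)$ be the probability that the observed lifetime exceeds $t$. In both cases, for large $s>0$,
$$\Phi(s):=\int S\,e_s\,d\lambda=\sum_{m\ge0}P\{\nu>m\}\,(s+B)^{-m-1}.$$
The density $f$, which in case $\nu$ means $f(t)=P\{\nu=t+1\}$, satisfies
\begin{equation}\label{dens}
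\int f\,e_s\,d\lambda=1-(s-q)\Phi(s).
\end{equation}

For a gain $u\ge0$ write
$$w_l(u)=F(\alpha+u-c_l)-F(\beta),\quad Q_l(u)=\prod_{h<l}w_h(u),\quad \Psi_u(s)=\sum_{l\ge0}Q_l(u)s^{-l-1}.$$
A shock leaves the state $(k,0)$ unchanged with probability $B-p$. It leaves a state with $l\ge1$ unchanged with probability $B$. Summing over the geometric holding times, we see that the state $(k,l)$ contributes $p^k(s+p)^{-k-1}Q_l(u_k)s^{-l}$ to $\Phi$, where $u_k$ is the total gain after $k$ strengthening shocks. Hence
\begin{equation}\label{Phi}
\Phi(s)=(1-x)\sum_{k\ge0}x^k\,\Psi_{u_k}(s),\qquad x=\frac p{s+p}.
\end{equation}

In particular, a pure wear system has the transform
$$\tilde\Psi(s)=\sum_{l\ge0}\tilde Q_l\,s^{-l-1},\qquad \tilde Q_l=\prod_{h<l}\tilde w_h .$$
Monotonicity of its thresholds means that $\tilde Q_l$ is log-concave, as in Esary, Marshall and Proschan (1973). Its survival function $\tilde S(t)$ is the expectation of $q^{-L(t)}\tilde Q_{L(t)}$, where $L(t)$ is the Poisson or binomial number of loads $\ge\beta$ up to $t$. Therefore
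\begin{equation}\label{comp}
\tilde Q_l\le Cv^l\ \ \forall l\ \Longrightarrow\ \tilde S\le CS^v,\qquad\quad
\tilde Q_l\ge w^l\ \ \forall l\ \Longrightarrow\ \tilde S\ge S^w .
\end{equation}

The sample will control $\Phi$ on the set $U$ where $|e_s|\sqrt{S^w}$ decays exponentially. In case $T$ this is $U=\{\operatorname{Re}s>(q+w)/2\}$. In case $\nu$ it is $U=\{|s+B|>\sqrt{B+w}\}$, including $s=\infty$. Define $R>1$ and $\rho>1$ by
\begin{align*}
\text{case }T:&\quad R+\frac1R=1+\frac qw, &\rho&=R,\\
\text{case }\nu:&\quad R+\frac1R=2+\frac{(B+w)(q-w)}{Bw}, &\rho^2&=R\,\frac{RB+w}{Rw+B},
\end{align*}
and use on the Riemann sphere the coordinate
$$\zeta=\zeta(s)=\rho\,\frac{Rw-s}{Rs-w}.$$
The inequality $|\zeta|<\rho$ is equivalent to $|s|>w$. The inequality $|\zeta|<1$ is equivalent to
$$(R^2-\rho^2)|s|^2+2Rw(\rho^2-1)\operatorname{Re}s>w^2(R^2\rho^2-1).$$
Inserting $R$ and $\rho$, we obtain in both cases
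$$U=\{|\zeta|<1\},\qquad \{|s|>w\}=\{|\zeta|<\rho\}.$$
On the compact set $|\zeta|\le1$ we have $|x|<1$. In case $T$ this holds because $\operatorname{Re}s>0$, and in case $\nu$ because $|s+p|\ge\sqrt{B+w}-(B-p)>p$. Finally, put
\begin{equation}\label{omega}
\omega(y)=\log_\rho\frac{Ry+w}{Rw+y}\quad(y>w),\qquad\omega(y)=0\quad(0\le y\le w).
\end{equation}
For $y>w$ this function is strictly increasing, and $\zeta(-y)=-\rho^{1-\omega(y)}$. For $w<y\le p$ it is the harmonic measure of $\partial U$, seen from $s=-y$, in the ring $1<|\zeta|<\rho$.

\subsection{The asymptotic sample size}

In this subsection we use the truncated gains $u_k=\min(\e b_k,\sqrt\e)$. They differ from $\e b_k$ only when $k$ exceeds a positive power of $1/\e$, and the number of strengthening shocks has a geometric tail. The truncation therefore changes the lifetime distribution by less than any power of $\e$ in total variation. For samples of polynomial size it changes all probabilities by $o(1)$.

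We write $S_\e$, $f_\e$, $\Phi_\e$ for the truncated system. Its lifetime lies between those of the pure wear systems with thresholds $\alpha-c_l$ and $\alpha+\sqrt\e-c_l$. Thus $S_\e\to S_0$ pointwise. Moreover, by (\ref{comp}), for each $\delta>0$ and small $\e$,
\begin{equation}\label{tail}
Q_l(u)\le C(w+\delta)^l\quad(0\le u\le\sqrt\e),\qquad f_\e\le S_\e\le CS^{w+\delta}.
\end{equation}

For $0\le u\le1$ each derivative of $\log Q_l(u)$ is $O(l)$, and the first one is at least $l/C$. Hence, for fixed $j\ge1$,
\begin{equation}\label{der}
Q_l^{(j)}(u)=Q_l(u)\big[\{(\log Q_l)'(u)\}^j+O(l^{j-1})\big].
\end{equation}
Define
$$D_j(s)=\frac1{j!}\sum_{l\ge1}Q_l^{(j)}(0)s^{-l-1},\qquad M_j(s)=(1-x)\sum_{k\ge1}b_k^jx^k,\qquad G_j=M_jD_j .$$
By (\ref{der}), $D_j$ is analytic for $|s|>w$ and is not identically zero. The function $G_j$ is analytic in a neighbourhood of $|\zeta|\le1$, and it is $O(|s|^{-3})$ at $s=\infty$.

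By Taylor's formula, (\ref{tail}) and (\ref{der}),
$$\Psi_u-\Psi_0=\sum_{j=1}^Ju^jD_j+O(u^{J+1}|s|^{-2})$$
uniformly for $|\zeta|\le1$ and $0\le u\le\sqrt\e$. We insert this in (\ref{Phi}). Since $|x|$ stays away from $1$, replacing $u_k$ by $\e b_k$ in the main terms costs less than any power of $\e$. Only $k\ge1$ contributes, which gives a further factor $|x|\le C/|s|$. Thus, for every $J$,
\begin{equation}\label{exp}
\Phi_\e=\Psi_0+\sum_{j=1}^J\e^jG_j+O(\e^{J+1}|s|^{-3})\qquad\text{uniformly for }|\zeta|\le1 .
\end{equation}

Expand $G_j=\sum_{N\ge0}G_{j,N}\zeta^N$. Define $\omega_j\in[0,1)$ by letting $\rho^{1-\omega_j}$ be the minimum of $\rho$ and the radius of convergence of this series. Put
$$\kappa=\inf_{j\ge1}\frac j{\omega_j},\qquad\text{with }j/0=\infty .$$
Since $j/\omega_j>j$, a finite infimum is attained, and only at finitely many $j$. We denote the largest of them by $j^*$.

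\begin{thm}\label{general}
Under the standing assumptions of Section 2, the following holds in both cases.

i) For every wear sequence, $\liminf_{\e\to0}E(\e)\le2\kappa$. If $\kappa<\infty$ and $|G_{j^*,N}|^{1/N}$ converges as $N\to\infty$, then also $\limsup_{\e\to0}E(\e)\le2\kappa$.

ii) If the wear is slow, then $\liminf_{\e\to0}E(\e)=2\kappa$.
\end{thm}

\begin{proof}
i) We use a neighbourhood test in the spirit of Donoho (1988). For a positive survival function $S$ let
$$\|h\|_S=\int\frac{|h(t)|}{\sqrt{S(t)}}\,\frac{\lambda(dt)}{(1+t)^2}.$$
All survival functions in our models are positive. If $\hat S$ is the empirical survival function of $n$ observations from $S$, then $\hat S(t)$ has variance at most $S(t)/n$. So $\|\hat S-S\|_S$ has expectation at most $2/\sqrt n$. We accept the null hypothesis if
$$\|\hat S-\tilde S\|_{\tilde S}<8/\sqrt n\quad\text{for some pure wear system }\tilde S .$$
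The acceptance region is open, hence measurable. By Markov's inequality the level is at most $1/4$.

Fix $\tau>0$ and put $J=\lceil\tau\rceil$ and $n=\lceil\e^{-2\tau}\rceil$. Call $\e$ \emph{bad} if $n(\e)>n$. For small bad $\e$ our test accepts under $S_\e$ with probability at least $1/4-o(1)$. On the other hand, $\|\hat S-S_\e\|_{S_\e}\ge16/\sqrt n$ has probability at most $1/8$. So for each small bad $\e$ there is a pure wear system with
\begin{equation}\label{close}
\int\frac{|S_\e-\tilde S|}{\sqrt{S_\e}+\sqrt{\tilde S}}\,\frac{\lambda(dt)}{(1+t)^2}\le24\,\e^\tau .
\end{equation}

For these systems $\tilde w_l\to w_l(0)$ for every $l$, as $\e\to0$ through bad values. Indeed, from any sequence of such $\e$ we can extract a subsequence along which all $\tilde w_l$ converge. Then $\tilde S$ converges pointwise. By (\ref{close}) and Fatou's lemma its limit equals $S_0$ almost everywhere. The limit therefore has the transform $\Psi_0$, which gives $\lim\tilde Q_l=Q_l(0)>0$.

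Given $\delta>0$, choose $l_0$ with $w_{l_0}(0)<w+\delta$. Because $\tilde w_l$ is nonincreasing, for small bad $\e$ we have $\tilde w_l<w+\delta$ for all $l\ge l_0$. Consequently
\begin{equation}\label{prior}
\tilde Q_l\le C(w+\delta)^l,\qquad\tilde S\le CS^{w+\delta}.
\end{equation}

Fix $0<r<1$. Choose $\delta$ so small that $(1+t)^2|e_s(t)|\sqrt{S^{w+\delta}(t)}$ is bounded for $|\zeta|\le r$ and $t\ge0$, and that $|s|>w+2\delta$ for $|\zeta|\le r\rho$. By (\ref{tail}), (\ref{close}) and (\ref{prior}),
$$|\Phi_\e-\tilde\Psi|\le C\e^\tau\quad(|\zeta|\le r),\qquad|\tilde\Psi-\Psi_0|\le C\quad(|\zeta|\le r\rho).$$
Cauchy's estimates and (\ref{exp}) now give, for all $N$ and all small bad $\e$,
\begin{equation}\label{key}
\Big|\sum_{j=1}^J\e^jG_{j,N}\Big|\le Cr^{-N}\big(\e^\tau+\rho^{-N}\big).
\end{equation}

Suppose that $\liminf E(\e)>2\tau$. Then all small $\e$ are bad, and we may apply (\ref{key}) to $\e,\e/2,\dots,\e/J$. The matrix $(i^{-j})_{i,j\le J}$ is invertible, so each single term $\e^j|G_{j,N}|$ obeys the bound in (\ref{key}). Taking $\e=\rho^{-N/\tau}$ gives
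$$|G_{j,N}|\le Cr^{-N}\rho^{-N(1-j/\tau)}$$
for large $N$. Letting $r\uparrow1$, we obtain $\omega_j\le j/\tau$ for $j\le J$. For $j>J$ this inequality is trivial. Hence $\tau\le\kappa$, which proves the first claim.

For the second claim take $\tau>\kappa$ so close to $\kappa$ that $j/\omega_j>\tau$ whenever $j/\omega_j\ne\kappa$. Put
\begin{equation}\label{N}
N=\lceil\tau\log_\rho(1/\e)\rceil .
\end{equation}
Then $\e^j|G_{j,N}|\le\e^{\tau+j-\tau\omega_j+o(1)}$, with equality for $j=j^*$, and $j^*\le J$. The number $j-\tau\omega_j$ equals $-j(\tau/\kappa-1)$ if $j/\omega_j=\kappa$, and it is positive otherwise. So the term $j^*$ dominates, and the left side of (\ref{key}) is $\e^{\tau-j^*(\tau/\kappa-1)+o(1)}$. The right side is at most $C\e^{\tau-\tau\log_\rho(1/r)}$. For $r$ near $1$ these are incompatible. Hence no small $\e$ is bad, and $\limsup E(\e)\le2\tau$. Now let $\tau\downarrow\kappa$.

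ii) Fix $0<\tau<\kappa$, put $J=\lceil\tau\rceil$, and define $N$ by (\ref{N}). We construct a pure wear system close to $S_\e$. Choose $\eta>0$ such that
$$\omega_j+\eta<1,\qquad\tau(\omega_j+2\eta)\le j-\eta\qquad(j\le J).$$
The function $s^3G_j$ is analytic for $|\zeta|<\rho^{1-\omega_j}$. Its $i$th Taylor coefficient in $\zeta$ is therefore $O(\rho^{-i(1-\omega_j-\eta)})$, and it is real. Let $\Pi$ be the Taylor polynomial of degree $N$ in $\zeta$ of $s^3\sum_{j\le J}\e^jG_j$. Summing geometric series, we find
\begin{align}
\Big|s^3\sum_{j\le J}\e^jG_j-\Pi\Big|&\le C\sum_{j\le J}\e^j\rho^{-N(1-\omega_j-\eta)}\le C\e^\tau&&(|\zeta|\le1),\label{in}\\
|\Pi|&\le C\sum_{j\le J}\e^j\rho^{N(\omega_j+2\eta)}\le C\e^\eta&&(|\zeta|\le\rho^{1+\eta}).\label{out}
\end{align}
The disc in (\ref{out}) contains $\{|s|\ge v\}$ for some $0<v<w$. By Cauchy's estimates,
$$s^{-3}\Pi=\sum_{l\ge2}\vartheta_l\,s^{-l-1},\qquad|\vartheta_l|\le C\e^\eta v^l .$$
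Put $\vartheta_0=\vartheta_1=0$ and $\tilde Q_l=Q_l(0)+\vartheta_l$. Since $Q_l(0)\ge w^l$, these numbers are positive for small $\e$, and
$$\tilde w_l:=\tilde Q_{l+1}/\tilde Q_l=w_l(0)+O\big(\e^\eta(v/w)^l\big)$$
uniformly in $l$. By (\ref{slow}) and $F'>0$ we have $w_l(0)-w_{l+1}(0)\ge(v/w)^l/C$ for all $l$. So for small $\e$ the sequence $\tilde w_l$ decreases from $w_0(0)$ to $w$. It defines a pure wear system, even with the same $\alpha$ and $\alpha_*$. Its transform is $\tilde\Psi=\Psi_0+s^{-3}\Pi$, and it satisfies (\ref{prior}).

By (\ref{exp}) and (\ref{in}), $|\Phi_\e-\tilde\Psi|\le C\e^\tau|s|^{-3}$ on $\partial U$. By (\ref{dens}), the transform of $f_\e-\tilde f$ is then at most $C\e^\tau|s|^{-2}$ in modulus on $\partial U$. There $|e_s(t)|^2$ is a constant multiple of $1/S^w(t)$. Parseval's identity, which applies by (\ref{tail}) and (\ref{prior}), gives
$$\int\frac{(f_\e-\tilde f)^2}{S^w}\,d\lambda\le C\e^{2\tau}.$$
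Every shock to the constructed system is fatal with probability at least $1-F(\alpha)$. With (\ref{comp}) this yields $\tilde f\ge(1-F(\alpha))\tilde S\ge(1-F(\alpha))S^w$. Hence the $\chi^2$-divergence of $f_\e$ from $\tilde f$ is at most $C\e^{2\tau}$.

The total variation distance between the two samples of size $n$ is therefore at most $\frac12\{(1+C\e^{2\tau})^n-1\}^{1/2}$. This tends to zero if $n=o(\e^{-2\tau})$, whereas a test with both errors at most $1/4$ requires a distance of at least $1/2$. Thus $\liminf E(\e)\ge2\tau$. Let $\tau\uparrow\kappa$ and use part i).
\end{proof}

The test in this proof requires no knowledge of $\gamma$, $\alpha$, $\e$ or the two sequences. Note also that $M_j$ is always analytic for $|s+p|>p$. Hence $\kappa=\infty$ for every admissible sequence $b_k$ if $2p\le w$.

We now evaluate the exponent for two classes. We call the running-in \emph{finite} if $b_k$ is eventually constant, and then put $\theta_0=0$. We call it \emph{completely monotone} if
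$$b_{k+1}-b_k=\int_{[0,1]}\theta^k\,\mu(d\theta),\qquad k\ge0,$$
for a finite positive measure $\mu$, and then let $\theta_0$ be the smallest point of the support of $\mu$. The value $\theta_0=1$ corresponds to linear $b_k$.

\begin{thm}\label{explicit}
Let the wear be slow, and let the running-in be finite or completely monotone. Fix all parameters except $\gamma$. Then in both cases, for all $p$ outside an at most countable subset of $(w,1)$,
\begin{equation}\label{main}
\lim_{\e\to0}\frac{\log n(\e)}{\log(1/\e)}=\inf_{j\ge1}\frac{2j}{\omega\big(p(1-\theta_0^j)\big)},
\end{equation}
with $\omega$ as in (\ref{omega}). The right side is finite if and only if $p>w$ and $\theta_0<1$. It equals $2/\omega(p)$ if $\theta_0=0$. There are no exceptional $p$ if $\theta_0=1$, or if $\theta_0$ is an accumulation point of the support of $\mu$. For every $p$, the right side is a lower bound for the lower limit.
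\end{thm}

\begin{proof}
Put $y_j=p(1-\theta_0^j)$. Call $p$ exceptional if $y_j>w$ and $D_j(-y_j)=0$ for some $j$. The functions $D_j$ are analytic, not identically zero, and independent of $\gamma$. So there are at most countably many exceptional values, and all of them exceed $w$.

Suppose first that $b_k$ is constant for $k\ge K$. Then
$$M_j=\sum_{k=1}^K(b_k^j-b_{k-1}^j)\,x^k$$
has a pole at $s=-p$ and no other singularity. Hence $\omega_j\le\omega(p)$ for all $j$. If $p>w$ is not exceptional, then $G_1$ has exactly one singularity in $|\zeta|<\rho$, a pole at $\zeta(-p)$. Up to an exponentially smaller term, $G_{1,N}$ is then $\zeta(-p)^{-N}$ times a nonzero polynomial in $N$. So $|G_{1,N}|^{1/N}$ converges, $\omega_1=\omega(p)$ and $j^*=1$. The claims follow from Theorem \ref{general}.

In the completely monotone case consider the functional
$$\mathcal Lh=\int\frac{h(1)-h(\theta)}{1-\theta}\,\mu(d\theta),$$
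where the integrand is $h'(1)$ at $\theta=1$. It satisfies $|\mathcal Lh|\le C\sup_{[\theta_0,1]}|h'|$, and it maps $z\mapsto z^k$ to $b_k$. Applying it in each of $j$ variables and summing over $k$ for $|x|<1$, we get
\begin{equation}\label{tensor}
M_j(s)=\mathcal L^{\otimes j}\Big[\frac s{s+p(1-z_1\cdots z_j)}\Big].
\end{equation}
The right side is analytic off the segment $[-y_j,0]$. Hence $\omega_j\le\omega(y_j)$, and Theorem \ref{general} ii) gives the lower bound for every $p$. This settles the cases $p\le w$ and $\theta_0=1$.

In the other cases it suffices, by Theorem \ref{general}, to prove
\begin{equation}\label{root}
|G_{j,N}|^{1/N}\to1/|\zeta(-y_j)|
\end{equation}
for those $j$ with $y_j>w$. If $\theta_0=0$, all $y_j$ are equal and only $j=1$ is needed. So we assume that $\theta_0>0$ or $j=1$.

Choose $\theta_1\in(\theta_0,1)$ so close to $\theta_0$ that $I=[p(1-\theta_1^j),y_j]$ lies in $(w,\infty)$ and $D_j(-y)\ne0$ on $I\setminus\{y_j\}$. Write $\mathcal L=\mathcal L_1-\sigma$, where $\sigma$ is the positive measure $(1-\theta)^{-1}\mu(d\theta)$ restricted to $[\theta_0,\theta_1]$. Then $\mathcal L_1h$ involves $h$ and $h'$ only on $[\theta_1,1]$.

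Expand the tensor power in (\ref{tensor}). In every term that contains $\mathcal L_1$ we have $z_1\cdots z_j\ge\theta_0^{j-1}\theta_1>\theta_0^j$. The contribution of such a term to $G_j$ is therefore analytic in a disc about $\zeta=0$ of radius larger than $|\zeta(-y_j)|$. The remaining term contributes
$$(-1)^j\int_I\frac{sD_j(s)}{s+y}\,\sigma_j(dy),$$
where $\sigma_j$ is the image of $\sigma^{\otimes j}$ under $y=p(1-z_1\cdots z_j)$. Its support contains $y_j$. In $|\zeta|<\rho$ the only possible singularity of the integrand is a simple pole at $\zeta(-y)$. The residue theorem gives
$$G_{j,N}=(-1)^j\int_I y\,D_j(-y)\,\zeta'(-y)\,\zeta(-y)^{-N-1}\sigma_j(dy)+O(\rho_1^{-N})$$
for some $\rho_1>|\zeta(-y_j)|$.

Both $\zeta(-y)$ and $\zeta'(-y)$ are negative, so the integrand does not change sign on $I$. Moreover $|\zeta(-y)|$ is smallest at $y_j$. Hence (\ref{root}) holds as soon as $y_j$ belongs to the support of $|D_j(-y)|\,\sigma_j(dy)$. This is so if $p$ is not exceptional. It is also so if $\theta_0$ is an accumulation point of the support of $\mu$, since $y_j$ is then an accumulation point of the support of $\sigma_j$.
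\end{proof}

In case $T$ the exponent depends only on $\theta_0$ and on two ratios of the kind used by Cirillo and H\"usler,
$$g=\frac{1-F(\beta)}{1-F(\gamma)},\qquad a=\frac{1-F(\alpha_*)}{1-F(\beta)} .$$
The condition $p>w$ becomes $g<1/(2-a)$. For $a=1/2$ and $\theta_0=0$, the right side of (\ref{main}) takes the following rounded values.
\begin{center}
\begin{tabular}{l|cccc}
$g$&$1/3$&$1/2$&$3/5$&$\ge2/3$\\\hline
exponent&$3.5$&$6.4$&$15.0$&$\infty$
\end{tabular}
\end{center}
For $b_k=k^h$ with $0<h<1$ the support of $\mu$ is $[0,1]$, so the exponent is $2/\omega(p)$ without exceptions. For $b_k=k$ it is always infinite.

Geometric gains show the role of the higher orders. Take $b_k=1-2^{-k}$ and $g=a=1/2$ in case $T$. Then $y_1=w$, so the term $j=1$ in (\ref{main}) is infinite. The infimum is attained at $j=2$ and is about $21.5$.

Some condition on the wear is necessary. Let $c_l\equiv0$ and $b_1>0$. Then
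$$P\{\nu>2\}-P\{\nu>1\}^2=p\,[F(\alpha+\e b_1)-F(\alpha)],$$
whereas this difference is nonpositive for every pure wear system. So $n(\e)=O(\e^{-2})$ in case $\nu$. However, every wear sequence with $\alpha_*<\alpha$ is a uniform limit of slow ones with the same $\alpha_*$, as one sees by taking convex combinations with a slow sequence. The lower bound of Theorem \ref{explicit} thus applies to systems arbitrarily close to it.

\section{A link to shock models with a decreasing threshold}

For $p\le w$, Theorem \ref{explicit} leaves open whether some very large sample would reveal the running-in. If $p<w$ and the wear is slow and regular enough, a small finite running-in cannot be revealed at all.

\begin{thm}\label{invisible}
Let the running-in be finite and $p<w$. Assume that
$$d_l>0\ \text{ for all }l,\qquad d_{l+1}/d_l\to1,\qquad l^2d_l\to\infty .$$
Then for every sufficiently small $\e$ there is a pure wear system, with the same $F$, $\beta$ and $\alpha$, for which $\nu$ and $T_\nu$ have exactly the same distributions as for the system with running-in. In particular $n(\e)=\infty$.
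\end{thm}

\begin{proof}
Let $b_k=b_K$ for $k\ge K$, and let $\e b_K\le1$. Put $\xi_k=(1-x)x^k$ for $k<K$ and $\xi_K=x^K$, so that $\sum_k\xi_k=1$. Fix $p_1\in(p,w)$. We have $\xi_k(s)=\sum_{i\ge0}\xi_{k,i}s^{-i}$ with $|\xi_{k,i}|\le Cp_1^i$. By (\ref{Phi}), $\Phi=\sum_l\tilde Q_ls^{-l-1}$, where
$$\tilde Q_l=\sum_{k=0}^KA_{k,l},\qquad A_{k,l}=\sum_{i=0}^l\xi_{k,i}\,Q_{l-i}(\e b_k).$$
Since $\Phi-\Psi_0=O(|s|^{-3})$, we have $\tilde Q_0=1$ and $\tilde Q_1=w_0(0)$. It suffices to show that
\begin{equation}\label{lc}
\tilde Q_l>0,\qquad\tilde Q_l\tilde Q_{l+2}\le\tilde Q_{l+1}^2\qquad(l\ge0),
\end{equation}
because $\tilde w_l=\tilde Q_{l+1}/\tilde Q_l$ then defines a pure wear system with transform $\Phi$.

For fixed $l$ we have $\tilde Q_l\to Q_l(0)$ as $\e\to0$, and $Q_l(0)$ satisfies (\ref{lc}) strictly. So we only need to prove (\ref{lc}) for $l\ge l_0$, with $l_0$ independent of $\e$. All the following limits are as $l\to\infty$, uniformly in $\e$.

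Fix $k$ and write $v_l=w_l(\e b_k)$, so that $v_l\downarrow v_\infty\ge w$. Then
$$m_l:=\frac{A_{k,l}}{Q_l(\e b_k)}=\sum_{i=0}^l\xi_{k,i}P_{l,i},\qquad P_{l,i}=\frac1{v_{l-i}\cdots v_{l-1}}\le w^{-i}.$$
By dominated convergence $m_l\to\xi_k(v_\infty)$, which is positive and bounded away from zero. For $i\le l$ we have
$$P_{l+1,i}-P_{l,i}=P_{l,i}\,(v_{l-i}-v_l)/v_l .$$
Since $d_{l+1}/d_l\to1$, the ratio $(v_{l-i}-v_l)/d_l$ tends to $iF'(\alpha_*+\e b_k)$ for fixed $i$. For any given $\delta>0$ it is at most $C(1+\delta)^i$ for all $i\le l$. The additional term $i=l+1$ in $m_{l+1}$ is $O((p_1/w)^l)=o(d_l)$. Choosing $(1+\delta)p_1<w$, we see by dominated convergence that $(m_{l+1}-m_l)/d_l$ has a bounded limit. Consequently $A_{k,l}>0$ for large $l$, and
$$r_{k,l}:=\frac{A_{k,l+1}}{A_{k,l}}=w_l(\e b_k)+\big(\Lambda_k(\e)+o(1)\big)d_l$$
with bounded $\Lambda_k(\e)$. Since $F'>0$ and $d_{l+1}-d_l=o(d_l)$, it follows that $r_{k,l}-r_{k,l+1}\ge d_l/C$ for large $l$.

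With the probability weights $\pi_k=A_{k,l}/\tilde Q_l$ we obtain
\begin{align}
\frac{\tilde Q_{l+2}}{\tilde Q_l}-\Big(\frac{\tilde Q_{l+1}}{\tilde Q_l}\Big)^2
&=\sum_k\pi_kr_{k,l}r_{k,l+1}-\Big(\sum_k\pi_kr_{k,l}\Big)^2\nonumber\\
&\le\sum_{k<k'}\pi_k\pi_{k'}(r_{k,l}-r_{k',l})^2-d_l/C .\label{var}
\end{align}
For $k<k'$ put $h=\e(b_{k'}-b_k)\ge0$. Then $|r_{k,l}-r_{k',l}|\le C(h+d_l)$. Because $(\log Q_l)'\ge l/C$, we also have
$$\pi_k\pi_{k'}\le A_{k,l}/A_{k',l}\le Ce^{-hl/C}.$$
Now $h^2e^{-hl/C}=O(l^{-2})$ uniformly in $h\ge0$. The sum in (\ref{var}) is therefore $O(l^{-2}+d_l^2)=o(d_l)$. This proves (\ref{lc}) for all large $l$.
\end{proof}

An example is $c_l=(\alpha-\alpha_*)\{1-(l+1)^{-1/2}\}$ with $\alpha_*<\alpha$. The sum in (\ref{var}) is the variance term by which mixing lowers a failure rate, as in Proschan (1963). The condition $l^2d_l\to\infty$ ensures that the wear outweighs it.

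\section{Conclusion}

We have asked when lifetimes can distinguish the model with a possibly increasing threshold from the pure wear model. For slow wear and finite or completely monotone running-in, a polynomial sample can suffice only if strengthening shocks are more probable than harmful nonfatal shocks in the fully worn system. Formula (\ref{main}) then gives the exponent, apart from countably many values of $p$, and it always exceeds the parametric value $2$. Under the assumptions of Theorem \ref{invisible} the two models give identical lifetime distributions.

A good fit of a pure wear model to failure data is therefore weak evidence against a small running-in. The exact exponent for geometrically decaying losses $d_l$ remains open; in that case we have only the upper bounds of Theorem \ref{general} i).

\begin{thebibliography}{99}
\bibitem{CF} Cha, J.H. and Finkelstein, M. (2011). On new classes of extreme shock models and some generalizations. \emph{J. Appl. Probab.} 48, 258--270.
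\bibitem{CH10} Cirillo, P. and H\"usler, J. (2010). Extreme shock models: an alternative perspective. arXiv:1009.1732.
\bibitem{CH11} Cirillo, P. and H\"usler, J. (2011). Generalized extreme shock models with a possibly increasing threshold. \emph{Probab. Engrg. Inform. Sci.} 25. arXiv:1010.4173.
\bibitem{D} Donoho, D.L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\bibitem{EMP} Esary, J.D., Marshall, A.W. and Proschan, F. (1973). Shock models and wear processes. \emph{Ann. Probab.} 1, 627--649.
\bibitem{GH99} Gut, A. and H\"usler, J. (1999). Extreme shock models. \emph{Extremes} 2, 295--307.
\bibitem{GH05} Gut, A. and H\"usler, J. (2005). Realistic variation of shock models. \emph{Statist. Probab. Lett.} 74, 187--204.
\bibitem{MS} Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proc. 54th IEEE Symposium on Foundations of Computer Science}.
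\bibitem{PSW} Polyanskiy, Y., Suresh, A.T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
\bibitem{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{P} Proschan, F. (1963). Theoretical explanation of observed decreasing failure rate. \emph{Technometrics} 5, 375--383.
\bibitem{T} Trefethen, L.N. (2020). Quantifying the ill-conditioning of analytic continuation. \emph{BIT Numer. Math.} 60, 901--915.
\end{thebibliography}

\end{document}
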